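# Superlinear Equivariant Refinement of an SVD with Clusters of Size $q$ Costs $\Theta(\sqrt q)$ Matrix Products per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate singular value decomposition (SVD) with distinct singular values can be refined at any order with a number of matrix products per step that is independent of the dimension. We ask what this number becomes when the singular values of a square matrix form clusters, to be separated from one another but not resolved.

We consider stationary iterations, in exact arithmetic, that do not depend on the order of the indices inside a cluster. They may use products, inversions, entrywise formulas, smooth operations with block diagonal values, and auxiliary matrices kept in memory. If the two largest clusters have size $q$, then in the worst case $\Theta(\sqrt q)$ products and inversions per step are necessary and sufficient for superlinear convergence. The lower bound holds however narrow the clusters are, and the upper bound uses no inversion. For two sufficiently large clusters of small half-width $\delta$ around $1$ and $2$, and for bounded memory, the best worst-case linear factor with $k$ products is $\delta^{\exp\Theta(k)}$. In the same class of methods, correcting arbitrary small errors superlinearly in an $n\times n$ polar factor, sign function or square root requires $\Omega(\sqrt n)$ products or inversions per step in the worst case.

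## 1. Introduction

### 1.1. Notations and main goal

Let $M\in\mathbb C^{n\times n}$, and split $\{1,\dots,n\}$ into $e\ge2$ consecutive sets $I_1,\dots,I_e$ of sizes $q_1,\dots,q_e$. We write $\mathbb D$ for the corresponding block diagonal matrices, $\operatorname{Diag}W$ for the block diagonal part of $W$, and $E(W)=W^*W-I$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. A *block SVD* of $M$ is a triplet $(U,V,\Sigma)$ with $\Sigma\in\mathbb D$ and

$$E(U)=0,\qquad E(V)=0,\qquad \Delta:=U^*MV-\Sigma=0 .$$

The singular values of one block of $\Sigma$ form a *cluster*. Let $g(\Sigma)$ be the least distance between singular values of different blocks. We call $\Sigma$ *separated* if $g(\Sigma)>0$. Nothing is assumed about distances inside a cluster.

For blocks of size one, Armentano and Yakoubsohn [1] construct an iteration of order $p+1$ for every $p$. A step consists of entrywise formulas and of a number of matrix products that depends only on $p$. They propose the same scheme for clusters. Our goal is to determine how many products a superlinear step really needs when the clusters have size $q$.

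### 1.2. The class of methods

A map between tuples of $n\times n$ matrices is *equivariant* if it commutes with simultaneous conjugation by every permutation matrix that preserves each $I_i$. All maps below are $C^1$ in the real sense on open sets.

**Definition 1.1.** A *program* is a finite list of instructions, each forming an $n\times n$ matrix $W$ from the inputs and the earlier matrices.

1. A *paid* instruction is a product of two matrices or an inversion.
2. In a *free* instruction, $\operatorname{Diag}W$ is an arbitrary equivariant function of the earlier matrices. For $\mu\in I_i$, $\nu\in I_j$ and $i\ne j$, the entry $W_{\mu\nu}$ is a function $\phi_{ij}$ of the entries of the earlier matrices in positions $(\mu,\nu)$, $(\nu,\mu)$, $(\mu,\mu)$, $(\nu,\nu)$.

The *cost* is the number of paid instructions.

Linear combinations, adjoints, Hadamard products, traces, Rayleigh quotients, smooth matrix functions of the diagonal blocks and divisions by $\Sigma_{\mu\mu}\pm\Sigma_{\nu\nu}$ are all free. Computing eigenvectors of a block, or its QR factorization, is not equivariant and is excluded.

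The state of an iteration is $z=(U,V,\Sigma,Z)$. Here $Z$ is a tuple of $m\ge0$ auxiliary matrices, such as earlier iterates or approximate inverses. Their intended value is an equivariant function $\mathcal Z(M,U,V)$, chosen with the method. Put

$$f(M,z)=\bigl(E(U),\,E(V),\,U^*MV-\Sigma,\,Z-\mathcal Z(M,U,V)\bigr),$$

where the first two components range over the Hermitian matrices. A *solution* is a zero of $f$.

**Definition 1.2.** A *refinement method* at a separated solution $(M_0,z_*)$ is a program $z\mapsto H(M,z)$, defined near $(M_0,z_*)$, such that $H(M,z)=z$ at all nearby solutions. Its *convergence factor* $\rho$ is the spectral radius of the linear map $A$ defined at $(M_0,z_*)$ by

$$\mathrm D_zf\circ \mathrm D_zH=A\circ \mathrm D_zf .$$

For a separated $M_0\in\mathbb D$, a method *at $M_0$* means a method at $z_*=(I,I,M_0,\mathcal Z(M_0,I,I))$.

Lemma 7.1 shows that $A$ is well defined. It also shows that $\rho>0$ rules out superlinear convergence, for $M_0$ and for all nearby matrices.

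We say that $H$ has *order $p+1$* at a solution $(M,z_*)$ if, for some constant $c$, every orbit $z_{i+1}=H(M,z_i)$ starting close enough to $z_*$ converges to a solution $z_\infty$ with

$$\|z_i-z_\infty\|\le c\,2^{1-(p+1)^i}\|f(M,z_0)\|.$$

### 1.3. Construction of the methods

We keep the outer scheme of [1] and change its linear solver. Let $s_p$ and $c_p$ be the Taylor polynomials of degree $p$ of $(1+u)^{-1/2}-1$ and $u+\sqrt{1+u^2}-1$. Set

$$U_1=U\bigl(I+s_p(E(U))\bigr),\qquad V_1=V\bigl(I+s_p(E(V))\bigr),\qquad \Delta_1=U_1^*MV_1-\Sigma .$$

For $t=1,\dots,p$, let $S_t=\operatorname{Diag}\Delta_t$. Let $X_t,Y_t$ be the skew Hermitian matrices that Section 3 provides as an exact or approximate solution of

$$X\Sigma-\Sigma Y=R,\qquad R=\Delta_t-S_t. \tag{1.1}$$

With $X^{(t)}=X_1+\dots+X_t$, and similarly $Y^{(t)}$ and $S^{(t)}$, put

$$\Delta_{t+1}=\bigl(I+c_p(X^{(t)})\bigr)^*(\Sigma+\Delta_1)\bigl(I+c_p(Y^{(t)})\bigr)-\Sigma-S^{(t)} .$$

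The new iterate is

$$H_p(U,V,\Sigma)=\Bigl(U_1\bigl(I+c_p(X^{(p)})\bigr),\ V_1\bigl(I+c_p(Y^{(p)})\bigr),\ \Sigma+S^{(p)}\Bigr).$$

Its residual is $\Delta_{p+1}$, which the program does not need to form.

### 1.4. Main results

**Theorem 1.3.**

1. Prescribe positive singular values for the blocks, algebraically independent over $\mathbb Q$. There is a real symmetric $M_0\in\mathbb D$ with these singular values and with the following property. If $k\ge1$ and $q_1,q_2\ge200k^2$, then every refinement method at $M_0$ of cost at most $k$ has $\rho>0$, whatever its memory.
2. Suppose that all $q_i\le q$. For every $p\ge1$ there is a refinement method, without memory or inversion, that has order $p+1$ at every separated solution and cost $O(p^2+p\sqrt q)$. For $p=1$ its cost is at most $12+16\lceil\sqrt{2q}\rceil$.

Almost all choices of singular values are algebraically independent, so the clusters in part 1 can be arbitrarily narrow. The next result quantifies the linear convergence when far fewer products are used.

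**Theorem 1.4.** Let $e=2$ and $0<\delta\le1/12$. Let $\mathcal M_\delta$ be the set of matrices of $\mathbb D$ whose two blocks have their singular values in $[2-\delta,2+\delta]$ and $[1-\delta,1+\delta]$ respectively.

1. Let $k\ge1$ and $q_1,q_2\ge2\cdot16^k$. There is $M_0\in\mathcal M_\delta$ at which every refinement method of cost at most $k$ with $m$ auxiliary matrices satisfies
$$\rho\ge\frac1{4m+8}\Bigl(\frac\delta3\Bigr)^{2\cdot16^k}.$$
2. For all block sizes and every $\ell\ge0$, there is a refinement method of cost at most $12+4\ell$, without memory or inversion, such that $\rho\le(6\delta)^{2^\ell}$ at every $M_0\in\mathcal M_\delta$.

### 1.5. Arithmetic complexity

The table gives the worst-case cost of one step within our class.

| Setting | Required convergence | Cost |
|---|---|---|
| Distinct singular values [1] | order $p+1$, $p$ fixed | $O(1)$ |
| Two largest clusters of size $q$ | order $p+1$, $p$ fixed | $\Theta(\sqrt q)$ |
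| $\mathcal M_\delta$, bounded memory, sufficiently large clusters | $\rho\le\delta^L$, $L\to\infty$ | $\Theta(\log L)$ |

### 1.6. Outline

Section 2 discusses earlier work. Sections 3 and 4 prove the upper bounds. Section 5 derives an algebraic identity satisfied by every refinement method, and Section 6 deduces the lower bounds from it. The lemmas are collected in Section 7. Section 8 treats the polar factor, the sign function and the square root.

## 2. Related works and discussion

### 2.1. Overview of refinement methods

Refinement by matrix products and entrywise formulas was developed by Davies and Smith [3] and by Ogita and Aishima [8, 10]. For exactly multiple eigenvalues the method of [8] remains quadratic; see also Shiroma and Yamamoto [15].

For clusters of nonzero width, Newton's method solves Sylvester equations [2, 4]. The methods of Ogita and Aishima [9] and Terao [16] instead diagonalize the projected matrix of each cluster. These methods leave our class when they factor or diagonalize a block. Our lower bounds show what it costs to avoid such a step. They do not bound the number of scalar operations of unrestricted algorithms. We know of no earlier lower bound on the cost of a superlinear step for clusters.

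Several ingredients are classical:

- Solving a Sylvester equation through a function of a block triangular matrix goes back to Roberts [13], and solving it through characteristic polynomials to Jameson [7].
- The baby-step giant-step evaluation, and the idea of counting the constants of a program, are due to Paterson and Stockmeyer [12].
- Lower bounds for low rank approximation of the Cauchy kernel, of which Lemma 7.3 is an elementary instance, were studied by Oseledets [11].

Counting constants does not suffice here, because the free instructions supply arbitrary functions of the singular values. Proposition 5.1 and Lemma 7.2 overcome this difficulty.

### 2.2. The Armentano–Yakoubsohn method for clusters

In [1, §11.2], equation (1.1) is treated by closed formulas that use only the diagonal entries of $\Sigma$. They solve it when $\Sigma$ is diagonal, but the iterates are only block diagonal. Consider

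$$\Sigma=\begin{pmatrix}2&\delta&0\\ \delta&2&0\\0&0&1\end{pmatrix},\qquad u=\tfrac1{\sqrt2}(1,1,0)^T,\qquad v=(0,0,1)^T,\qquad R=uv^T+vu^T,$$

with $I_1=\{1,2\}$, $I_2=\{3\}$ and $0<\delta<1$. The formulas give $X=Y=vu^T-uv^T$, and then

$$R-X\Sigma+\Sigma Y=-\delta R .$$

To first order, each of the $p$ inner steps multiplies this residual by $-\delta$. Hence $\rho\ge\delta^p$ at $M_0=\Sigma$, and the order $p+1$ stated in [1, §11.4] does not hold with these formulas. By Theorem 1.3, no other choice of entrywise formulas restores it for all cluster sizes at bounded cost.

## 3. Solving $X\Sigma-\Sigma Y=R$ for block diagonal $\Sigma$

### 3.1. Formulas and error analysis

For $i<j$ choose a real polynomial $\pi_{ij}$, and put $\pi_{ji}=1-\pi_{ij}$. Let $G\in\mathbb D$ have blocks $G_i$, and let $\operatorname{Diag}B=0$. Define $T(G,B)$ to have zero diagonal blocks, and to have as block $(i,j)$ the upper right block of

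$$\pi_{ij}\begin{pmatrix}G_i&B_{ij}\\0&G_j\end{pmatrix}.$$

For $\operatorname{Diag}R=0$ we take

$$X=-T(\Sigma\Sigma^*,\,R\Sigma^*+\Sigma R^*),\qquad Y=-T(\Sigma^*\Sigma,\,\Sigma^*R+R^*\Sigma).$$

The *defect* at $\Sigma$ is the maximum of $|1-\pi_{ij}(\sigma^2)+\pi_{ij}(\sigma'^2)|$ over $i\ne j$, where $\sigma$ and $\sigma'$ are singular values of the blocks $i$ and $j$.

**Proposition 3.1.** If $\Sigma$ is separated and the defect is at most $\eta\le1/2$, then $X$ and $Y$ are skew Hermitian, and

$$\|R-X\Sigma+\Sigma Y\|\le\eta\|R\|,\qquad \|X\|,\ \|Y\|\le3\|R\|/g(\Sigma).$$

*Proof.* The formulas are compatible with block diagonal unitary changes of basis on the left and on the right. We may therefore assume $\Sigma=\operatorname{diag}(\sigma_\mu)$ with $\sigma_\mu\ge0$. For $\mu\in I_i$ and $\nu\in I_j$, the map $T$ multiplies the entry $(\mu,\nu)$ by

$$\tau_{\mu\nu}=\frac{\pi_{ij}(\sigma_\mu^2)-\pi_{ij}(\sigma_\nu^2)}{\sigma_\mu^2-\sigma_\nu^2}=-\tau_{\nu\mu}.$$

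Thus

$$X_{\mu\nu}=-\tau_{\mu\nu}(\sigma_\nu R_{\mu\nu}+\sigma_\mu\overline{R_{\nu\mu}}),\qquad Y_{\mu\nu}=-\tau_{\mu\nu}(\sigma_\mu R_{\mu\nu}+\sigma_\nu\overline{R_{\nu\mu}}).$$

Both matrices are skew Hermitian, and

$$(X\Sigma-\Sigma Y)_{\mu\nu}=\bigl(\pi_{ij}(\sigma_\mu^2)-\pi_{ij}(\sigma_\nu^2)\bigr)R_{\mu\nu}.$$

This gives the first bound. The second follows from

$$|X_{\mu\nu}|,\ |Y_{\mu\nu}|\le(1+\eta)\max(|R_{\mu\nu}|,|R_{\nu\mu}|)/g(\Sigma).\qquad\square$$

### 3.2. Two choices of polynomials

**Proposition 3.2.** If all $q_i\le q$, a program without inversion computes $X$ and $Y$ with defect zero, for every separated $\Sigma$, at cost at most $16\lceil\sqrt{2q}\rceil$. This count assumes that the four arguments of $T$ are given.

*Proof.* Let $\chi_i$ be the characteristic polynomial of the block $i$ of $\Sigma\Sigma^*$, which is also that of the block $i$ of $\Sigma^*\Sigma$. The $\chi_i$ are pairwise coprime. Define $\pi_{ij}$ by

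$$\deg\pi_{ij}<q_i+q_j,\qquad \pi_{ij}\equiv1\pmod{\chi_i},\qquad \pi_{ij}\equiv0\pmod{\chi_j}.$$

The defect is zero. The coefficients of $\pi_{ij}$ are rational functions of those of $\chi_i$ and $\chi_j$, with the nonzero resultant as denominator. They are therefore smooth, even at multiple singular values.

Let $r=\lceil\sqrt{2q}\rceil$ and write $\pi_{ij}(u)=\sum_{0\le\alpha,\beta<r}c^{ij}_{\alpha\beta}u^{\alpha+r\beta}$. Denote by $c_{\alpha\beta}\circ$ the multiplication of each off-diagonal block $(i,j)$ by $c^{ij}_{\alpha\beta}$. This is a free instruction, once the coefficients of each $\chi_i$ have been stored on the diagonals of block scalar matrices.

The matrices $L_h=\sum_{0\le l<h}G^lBG^{h-1-l}$ satisfy $L_{h+h'}=L_hG^{h'}+G^hL_{h'}$. Hence

$$T(G,B)=\sum_\beta\Bigl(\sum_\alpha c_{\alpha\beta}\circ L_\alpha\Bigr)G^{r\beta}+\sum_\alpha G^\alpha\Bigl(\sum_\beta c_{\alpha\beta}\circ L_{r\beta}\Bigr).$$

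The powers $G^\alpha$ and $G^{r\beta}$ take at most $2r$ products. The matrices $L_\alpha$ and $L_{r\beta}$ take at most $4r$, and the last formula takes $2r$. The map $T$ is evaluated twice. $\square$

The free instructions used here are elementary: the $\chi_i$ follow from the traces $\operatorname{tr}(G_i^\alpha G_i^{r\beta})$ by Newton's identities. We make no claim about the stability of this solver in floating point arithmetic.

**Proposition 3.3.** Let $e=2$, $0<\delta\le1/12$ and $\ell\ge0$. A program without inversion computes $X$ and $Y$ from the arguments of $T$ at cost $4\ell$, with defect at most $\frac12(6\delta)^{2^\ell}$ on a neighborhood of $\mathcal M_\delta$ that does not depend on $\ell$.

*Proof.* Let $\vartheta(u)=3u^2-2u^3$ and $\pi_{12}(\lambda)=\vartheta^{\circ\ell}((\lambda-1)/3)$. Each application of $\vartheta$ to the block triangular matrix costs two products. The block $(2,1)$ follows by skew symmetry.

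On $\mathcal M_\delta$, the number $(\sigma^2-1)/3$ lies at distance less than $3\delta/2\le1/8$ from $1$ for the first block, and from $0$ for the second. These strict inequalities define the neighborhood. We have $\vartheta(1-u)=1-\vartheta(u)$, and $4|\vartheta(u)|\le(4u)^2$ for $|u|\le1/8$. After $\ell$ applications, both distances are at most $\frac14(6\delta)^{2^\ell}$. $\square$

## 4. Convergence analysis and proof of the upper bounds

Fix $K\ge1$ and $g>0$, and put $\varepsilon(z)=\|\Delta\|+K\|E(U)\|+K\|E(V)\|$.

**Proposition 4.1.** There are $\varepsilon_*,C>0$, depending only on $p,K,g$, with the following property. Suppose that $\|\Sigma\|_2\le K$, that $g(\Sigma)\ge g$, that the defect is at most $\eta\le1/2$, and that $\varepsilon=\varepsilon(z)\le\varepsilon_*$. Then

$$\varepsilon(H_p(z))\le(\eta+C\varepsilon)^p\varepsilon,\qquad \|H_p(z)-z\|\le C\varepsilon .$$

*Proof.* All implied constants depend only on $p,K,g$. We have $|s_p(u)|\le|u|$ for $|u|\le1/2$, and $(1+u)(1+s_p(u))^2=1+O(u^{p+1})$. Therefore

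$$\|\Delta_1\|\le\varepsilon+O(\varepsilon^2),\qquad \|E(U_1)\|,\ \|E(V_1)\|=O(\varepsilon^{p+1}).$$

Let $\Phi(X,Y)=(I+c_p(X))^*(\Sigma+\Delta_1)(I+c_p(Y))$. At skew Hermitian arguments of norm $O(\varepsilon)$, its derivative in skew Hermitian directions is

$$(\dot X,\dot Y)\mapsto-\dot X\Sigma+\Sigma\dot Y+O\bigl(\varepsilon(\|\dot X\|+\|\dot Y\|)\bigr).$$

Assume that $\|\Delta_1\|\ge\dots\ge\|\Delta_t\|$. By Proposition 3.1, $X_t$ and $Y_t$ are $O(\|\Delta_t\|)$, and all partial sums up to the index $t$ are $O(\varepsilon)$. The mean value inequality gives

$$\Delta_{t+1}=\Delta_t-S_t-X_t\Sigma+\Sigma Y_t+O(\varepsilon\|\Delta_t\|).$$

So $\|\Delta_{t+1}\|\le(\eta+O(\varepsilon))\|\Delta_t\|\le\|\Delta_t\|$ for small $\varepsilon_*$. By induction, $\|\Delta_{p+1}\|\le(\eta+O(\varepsilon))^p\varepsilon$.

Finally, $(1+c_p(-u))(1+c_p(u))=1+O(u^{p+1})$, so the new orthogonality residuals are $O(\varepsilon^{p+1})$. Adding the three residuals proves the first inequality. All corrections are $O(\varepsilon)$, which proves the second. $\square$

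In particular, $H_p$ fixes the solutions. If the defect is at most $\eta$ near a solution, the first inequality bounds an operator norm of $A$ by $\eta^p$, so $\rho\le\eta^p$.

**Proof of Theorem 1.3(2).** Use Proposition 3.2, so that $\eta=0$. Choose $K$ and $g$ so that the two inequalities on $\Sigma$ are strict at the given solution. If $C\varepsilon(z_0)\le1/2$, induction gives

$$\varepsilon(z_i)\le2^{1-(p+1)^i}\varepsilon(z_0),$$

as long as the hypotheses of Proposition 4.1 hold. The total displacement is at most $2C\varepsilon(z_0)$, so they hold for all $i$ when $z_0$ is close to the solution. Summing the displacements from the index $i$ gives order $p+1$.

For $p=1$, two products are needed for each of the following:

- $E(U)$ and $E(V)$;
- $U_1$ and $V_1$;
- $\Delta_1$;
- $\Sigma\Sigma^*$ and $\Sigma^*\Sigma$;
- $R\Sigma^*$ and $\Sigma^*R$;
- the new $U$ and $V$.

This makes $12$ products outside the solver. For general $p$ there are $p$ calls to the solver and $O(p^2)$ other products. $\square$

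**Proof of Theorem 1.4(2).** Use $H_1$ with Proposition 3.3. The cost is at most $12+4\ell$, and $\rho\le\eta\le(6\delta)^{2^\ell}$. $\square$

**Remark 4.2.** The constants of Proposition 4.1 do not depend on $\ell$. At step $i$, choose the least $\ell$ with $(6\delta)^{2^\ell}\le\varepsilon(z_i)$. This nonstationary method has order $p+1$ at each $M_0\in\mathcal M_\delta$, whatever the block sizes. For fixed $p$, step $i$ costs $O(\log\log(1/\varepsilon(z_i)))$ products.

## 5. Linearization of a refinement method: a general result

### 5.1. The test matrices

Let $2^d$ be the largest power of two not exceeding $\min(q_1,q_2)$. Choose subsets $O_1\subset I_1$ and $O_2\subset I_2$ of size $2^d$, and label each by $\mathbb F_2^d$. The group $\Gamma=\mathbb F_2^d\times\mathbb F_2^d$ acts by translations on $O_1$ and $O_2$, and fixes the other indices.

For $a,b\in\mathbb F_2^d$, let $u_a,v_b\in\mathbb R^n$ be the Walsh vectors supported on $O_1$ and $O_2$:

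$$u_a(\mu)=2^{-d/2}(-1)^{a\cdot\mu},\qquad v_b(\nu)=2^{-d/2}(-1)^{b\cdot\nu}.$$

Together with the coordinate vectors $e_\mu$, $\mu\notin O_1\cup O_2$, they form an orthonormal basis. For positive numbers $x_a,y_b,\sigma_\mu$ put

$$M_0=\sum_ax_au_au_a^T+\sum_by_bv_bv_b^T+\sum_{\mu\notin O_1\cup O_2}\sigma_\mu e_\mu e_\mu^T\in\mathbb D. \tag{5.1}$$

This matrix is invariant under $\Gamma$, and its blocks can be given any positive singular values. We assume that it is separated.

### 5.2. The identity

**Proposition 5.1.** Let $H$ be a refinement method at $M_0$ of cost at most $k$, with $m$ auxiliary matrices. There are vectors $\varphi_a,\psi_b\in\mathbb C^{4k}$ and a polynomial

$$P(w)=\det\Bigl(N_0+\sum_{j=1}^{8k}w_jN_j\Bigr), \tag{5.2}$$

where each $N_j$ with $j\ge1$ has at most one nonzero entry, such that for all $a\ne0$ and $b\ne0$,

$$P(\varphi_a,\psi_b)=\frac{\gamma_{ab}}{y_b-x_a},\qquad |\gamma_{ab}-1|\le(1+\rho)^{4m+8}-1. \tag{5.3}$$

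*Proof.* **Step 1: invariant subspaces.** The inputs $(M_0,z_*)$ are $\Gamma$-invariant and every instruction is equivariant. So the value at $(M_0,z_*)$ of every matrix $W$ of the program is $\Gamma$-invariant.

For $a,b\ne0$, the characters $(a,0)$ and $(0,b)$ of $\Gamma$ occur exactly once in $\mathbb C^n$, on $u_a$ and $v_b$. Hence there are scalars $W_1(a)$ and $W_2(b)$ with

$$Wu_a=W^Tu_a=W_1(a)u_a,\qquad Wv_b=W^Tv_b=W_2(b)v_b .$$

The matrices that transform under conjugation by the character $(a,b)$ form the space

$$\mathcal V_{ab}=\{\alpha\,u_av_b^T+\beta\,v_bu_a^T:\ \alpha,\beta\in\mathbb C\}.$$

Its elements have zero diagonal blocks. Perturb the inputs in directions belonging to $\mathcal V_{ab}$. By equivariance, the derivative $\dot W$ of every matrix of the program belongs to $\mathcal V_{ab}$. Denote its coordinates by $\alpha_W,\beta_W$.

Let $\mathcal W_{ab}$ be the space of the $\dot z$ with all components in $\mathcal V_{ab}$. For such a vector $\dot\Sigma=0$, so $\mathcal W_{ab}$ has real dimension $4m+8$. It is invariant under $\mathrm D_zH$. Let $J_{ab}$ be the restriction of $\mathrm D_zH$ to it, and put $\gamma_{ab}=\det(I-J_{ab})$.

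**Step 2: the bound on $\gamma_{ab}$.** The map $\mathrm D_zf$ is injective on $\mathcal W_{ab}$. Indeed, if $\mathrm D_zf\,\dot z=0$, then $\dot U$ and $\dot V$ are skew Hermitian and $\dot UM_0=M_0\dot V$. This gives

$$y_b\alpha_U=x_a\alpha_V,\qquad x_a\alpha_U=y_b\alpha_V .$$

Since $x_a^2\ne y_b^2$, we get $\dot U=\dot V=0$, and then $\dot Z=0$. Every eigenvalue of $J_{ab}$ is therefore an eigenvalue of $A$, and the inequality in (5.3) follows.

**Step 3: a tangent vector.** Take

$$\dot M=u_av_b^T+v_bu_a^T,\qquad \dot U=\dot V=\frac{u_av_b^T-v_bu_a^T}{y_b-x_a},\qquad\dot\Sigma=0,\qquad \dot Z=\mathrm D\mathcal Z(\dot M,\dot U,\dot V).$$

Then $\dot z\in\mathcal W_{ab}$, and direct substitution gives $\mathrm Df(\dot M,\dot z)=0$. By Lemma 7.1, this vector is tangent to the manifold of solutions. As $H$ fixes the solutions,

$$\mathrm DH(\dot M,\dot z)=\dot z. \tag{5.4}$$

**Step 4: the derivative of each instruction.** A product $W=BB'$ gives

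$$\alpha_W=B_1(a)\alpha_{B'}+B'_2(b)\alpha_B,\qquad \beta_W=B_2(b)\beta_{B'}+B'_1(a)\beta_B .$$

An inversion $W=B^{-1}$ gives

$$\alpha_W=-W_1(a)W_2(b)\alpha_B,\qquad\beta_W=-W_1(a)W_2(b)\beta_B .$$

For a free instruction, let $\mu\in O_1$ and $\nu\in O_2$ be the indices with label $0$. For every matrix of the program and all $a,b\ne0$,

$$\alpha_W=2^d\dot W_{\mu\nu},\qquad\beta_W=2^d\dot W_{\nu\mu},\qquad \dot W_{\mu\mu}=\dot W_{\nu\nu}=0 .$$

Differentiating $\phi_{12}$ and $\phi_{21}$ at these positions expresses $(\alpha_W,\beta_W)$ as a real linear function of the earlier pairs. This function does not depend on $(a,b)$.

Now adjoin the conjugate equations, and treat $\alpha_W,\beta_W,\bar\alpha_W,\bar\beta_W$ as independent unknowns. Each paid instruction involves four multiplications by a number depending only on $a$, and four by a number depending only on $b$. Collect these numbers in $\varphi_a$ and $\psi_b$, padding with unused coordinates if necessary. All other coefficients are constant.

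**Step 5: Cramer's rule.** Introduce one more unknown for the result of each of these multiplications, and write one equation per unknown:

- the unknowns of the inputs $M$ and $\Sigma$ equal $1$ and $0$ respectively;
- the unknowns created by the program satisfy the equations of Step 4;
- the unknowns of the inputs $U,V,Z$ equal those of the corresponding outputs.

We obtain a square system $\mathcal L(\varphi_a,\psi_b)\,\xi=\xi_0$ with a constant right-hand side. Each coordinate of $(\varphi_a,\psi_b)$ occurs in at most one entry of $\mathcal L$.

In the order of the program, the first two groups of equations form a unit triangular block. Its Schur complement is the complexification of $I-J_{ab}$. Thus $\det\mathcal L(\varphi_a,\psi_b)=\gamma_{ab}$.

By (5.4), the system has a solution with $\alpha_U=1/(y_b-x_a)$. Let $P$ be the determinant of $\mathcal L$ with the column of $\alpha_U$ replaced by $\xi_0$. It has the form (5.2). Cramer's identity $(\det\mathcal L)\,\alpha_U=P$, which also holds for singular $\mathcal L$, gives (5.3). $\square$

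## 6. Proof of the lower bounds

### 6.1. Proof of Theorem 1.3(1)

Take the matrix (5.1) with the prescribed singular values, and suppose that a method of cost at most $k$ has $\rho=0$. Then (5.3) reads

$$(y_b-x_a)P(\varphi_a,\psi_b)=1\qquad(a,b\ne0).$$

Lemma 7.2 with $t=4k$ gives

$$2^d-1\le64k^2+1+(4k+1)^2\le90k^2 .$$

But $2^d>\frac12\min(q_1,q_2)\ge100k^2$, a contradiction. $\square$

### 6.2. Proof of Theorem 1.4(1)

Let $r=16^k$. Since $2^d\ge2r$, there are at least $r+1$ nonzero labels. Assign the nodes of Lemma 7.3 to $r+1$ of the $x_a$ and $r+1$ of the $y_b$ with nonzero labels. Choose the remaining singular values anywhere in the two intervals.

The polynomial (5.2) has degree at most one in each variable. Expanding it in its first $4k$ variables shows that the matrix $(P(\varphi_a,\psi_b))_{a,b}$ has rank at most $2^{4k}=r$. Its submatrix on the chosen nodes is therefore singular. By (5.3) and Lemma 7.3,

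$$(1+\rho)^{4m+8}\ge1+2(\delta/3)^{2r}.$$

Take logarithms, and use $\log(1+\rho)\le\rho$ and $\log(1+2u)\ge u$ for $0\le u\le1/2$. This gives $(4m+8)\rho\ge(\delta/3)^{2r}$. $\square$

## 7. Useful lemmas

The first lemma justifies Definition 1.2. Its second part is the usual invariant cone argument.

**Lemma 7.1.** Let $H$ be a refinement method at a separated solution $(M_0,z_*)$.

1. The map $\mathrm D_zf$ is onto. The solutions near $(M_0,z_*)$ form a manifold with tangent space $\ker\mathrm Df$, and every $M$ near $M_0$ has a solution near $z_*$. The map $A$ is well defined, and $\rho$ depends continuously on the solution.
2. Let $0<\rho'<\rho$. There are $c>0$, a neighborhood $\mathcal N$ of $z_*$, and an open set $\mathcal O\subset\mathcal N$ with $z_*$ in its closure, such that every orbit starting in $\mathcal O$ satisfies
$$\|f(M_0,z_i)\|\ge c\,(\rho')^i\,\|f(M_0,z_0)\|>0$$
as long as it stays in $\mathcal N$.

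*Proof.* (1) Write $\dot U=U(\Omega+X)$ and $\dot V=V(\Lambda+Y)$, with $\Omega,\Lambda$ Hermitian and $X,Y$ skew Hermitian. The first three components of $\mathrm D_zf\,\dot z$ are

$$2\Omega,\qquad2\Lambda,\qquad\Omega\Sigma+\Sigma\Lambda-X\Sigma+\Sigma Y-\dot\Sigma .$$

They can be prescribed arbitrarily, by Propositions 3.1 and 3.2. The last component is adjusted by $\dot Z$. So $\mathrm D_zf$ is onto, and the implicit function theorem gives the assertions on solutions. Since $\mathrm D_zH$ is the identity on $\ker\mathrm D_zf$, the map $A$ exists and is unique. It is continuous because $H$ and $f$ are $C^1$.

(2) Take $r=f(M_0,z)$ as part of a local coordinate system. The $C^1$ map $z\mapsto f(M_0,H(M_0,z))$ vanishes when $r=0$. It can therefore be written $A(z)r$, with $A(z)$ continuous and $A(z_*)=A$.

Split $r=r_1+r_2$ along the invariant subspaces of $A$ for the eigenvalues of modulus equal to $\rho$ and less than $\rho$. There are norms and numbers $\rho_1>\max(\rho',\rho_2)$ such that $|Ar_1|\ge\rho_1|r_1|$ and $|Ar_2|\le\rho_2|r_2|$.

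If $\mathcal N$ is small enough, then for $z\in\mathcal N$ the map $A(z)$ preserves the cone $|r_2|<|r_1|$. On this cone it multiplies $|r_1|$ by at least $\rho'$. Take for $\mathcal O$ the points of $\mathcal N$ whose residual lies in the cone. $\square$

The next lemma is the source of the square root. The vectors $\varphi_a$ and $\psi_b$ in it are completely arbitrary.

**Lemma 7.2.** Let $P$ be a polynomial of the form (5.2) in $2t$ variables. Let $(x_a)$ and $(y_b)$ be two families, each consisting of $Q$ complex numbers that are algebraically independent over $\mathbb Q$. Suppose that there are $\varphi_a,\psi_b\in\mathbb C^t$ with

$$(y_b-x_a)P(\varphi_a,\psi_b)=1\quad\text{for all }a,b .$$

Then $Q\le4t^2+1+(t+1)^2$.

*Proof.* We first bound the number of independent constants in $P$. Since $P\ne0$, there is $w^0\in\mathbb Z^{2t}$ with $P(w^0)\ne0$. The $N_j$, $j\ge1$, have rank at most one, so Sylvester's determinant identity gives

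$$P(w)=P(w^0)\det\bigl(I_{2t}+\operatorname{diag}(w-w^0)\,B\bigr)$$

for some $2t\times2t$ matrix $B$. The coefficients of $P$ thus lie in an algebraically closed field $F_0\subset\mathbb C$ of transcendence degree at most $4t^2+1$ over $\mathbb Q$.

Suppose that $Q>4t^2+1+(t+1)^2$. For $j=1,\dots,t+1$, choose $a_j$ with $x_{a_j}\notin F_{j-1}$, and let $F_j$ be the algebraic closure in $\mathbb C$ of $F_{j-1}(\varphi_{a_j},x_{a_j})$. These choices are possible because

$$\operatorname{trdeg}_{\mathbb Q}F_j\le4t^2+1+j(t+1)<Q .$$

For the same reason there is $b$ with $y_b\notin F_{t+1}$.

Put $\zeta=(\psi_b,y_b)$ and $h_j=\operatorname{trdeg}_{F_j}F_j(\zeta)$. Then

$$t+1\ge h_0\ge h_1\ge\dots\ge h_{t+1}\ge1 .$$

There are $t+2$ terms, so $h_{j-1}=h_j$ for some $j$. With $F=F_{j-1}$ and $\xi=(\varphi_{a_j},x_{a_j})$, this equality means that

$$\operatorname{trdeg}_FF(\xi,\zeta)=\operatorname{trdeg}_FF(\xi)+\operatorname{trdeg}_FF(\zeta). \tag{7.1}$$

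Let $\mathcal X,\mathcal Y\subset F^{t+1}$ be the irreducible varieties over $F$ with generic points $\xi$ and $\zeta$. As $F$ is algebraically closed, $\mathcal X\times\mathcal Y$ is irreducible. Its dimension is the right-hand side of (7.1), so $(\xi,\zeta)$ is a generic point of it. The polynomial $(y-x)P(\varphi,\psi)-1$ has coefficients in $F$ and vanishes at this point. It therefore vanishes on all of $\mathcal X\times\mathcal Y$.

Since $x_{a_j}\notin F$, the coordinate $x$ is not constant on $\mathcal X$. By Chevalley's theorem it takes all but finitely many values in $F$. The same holds for $y$ on $\mathcal Y$. So $\mathcal X\times\mathcal Y$ contains a point with $x=y$, where the polynomial equals $-1$. This is a contradiction. $\square$

**Lemma 7.3.** Let $r\ge1$ and $0<\delta\le1/12$. For $0\le a,b\le r$, put $x_a=2+\delta\cos(a\pi/r)$ and $y_b=1+\delta\cos(b\pi/r)$. If the matrix $\mathcal C'=(\gamma_{ab}/(y_b-x_a))$ is singular, then

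$$\eta:=\max_{a,b}|\gamma_{ab}-1|\ge2(\delta/3)^{2r}.$$

*Proof.* Let $\mathcal C=(1/(y_b-x_a))$, and put

$$\omega_a=\prod_{c\ne a}|x_a-x_c|^{-1}=\prod_{c\ne a}|y_a-y_c|^{-1}.$$

We have $5/6\le x_a-y_b\le7/6$. The formula for the inverse of a Cauchy matrix [14] gives

$$|(\mathcal C^{-1})_{ba}|=\omega_a\omega_b\,|x_a-y_b|\prod_{c\ne a}|x_c-y_b|\prod_{c\ne b}|x_a-y_c|\le(7/6)^{2r+1}\omega_a\omega_b .$$

Interpolating the Chebyshev polynomial of degree $r$ at its extreme points, and comparing leading coefficients, gives $\sum_a\omega_a=2^{r-1}\delta^{-r}$.

Let $w\ne0$ satisfy $\mathcal C'w=0$. Then $w=\mathcal C^{-1}(\mathcal C-\mathcal C')w$, and the entries of $\mathcal C-\mathcal C'$ have modulus at most $6\eta/5$. Taking $\ell^1$ norms yields

$$1\le\frac{6\eta}5\Bigl(\frac76\Bigr)^{2r+1}4^{r-1}\delta^{-2r}=\frac{7\eta}{20}\Bigl(\frac7{3\delta}\Bigr)^{2r},$$

which implies the claim. $\square$

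## 8. Application to the polar factor, the sign function and the square root

The Newton–Schulz map $Z\mapsto2Z-ZMZ$ costs two products and corrects every small error in $M^{-1}$ quadratically. The familiar iterations for the three functions in the title of this section are quadratic from their prescribed starting values, but not from arbitrary nearby ones [5, 6]. Within our class, this cannot be remedied at bounded cost.

**Corollary 8.1.** Let $F(M)$ be the unitary polar factor, the sign function or the principal square root of $M$. Let $k\ge1$ and $q_1,q_2\ge200k^2$. There is a real symmetric $M_0$ with the following property.

Let $\mathcal Z(M)=(F(M),\mathcal Z_1(M),\dots,\mathcal Z_m(M))$ be equivariant. Let $H$ be a program of cost at most $k$ such that $H(M,\mathcal Z(M))=\mathcal Z(M)$ near $M_0$. Then $\mathrm D_zH(M_0,\mathcal Z(M_0))$ has a nonzero eigenvalue, and the iteration is not locally superlinear.

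A program that makes no reference to a partition is admissible for every partition. For such programs the corollary applies as soon as $n\ge400k^2$.

*Proof.* Take (5.1) with algebraically independent eigenvalues, all positive except that $y_b<0$ in the case of the sign function. Repeat the proof of Proposition 5.1 with $f=z-\mathcal Z(M)$, so that $A=\mathrm D_zH$. In Step 3, use $\dot M=u_av_b^T$ and $\dot z=\mathrm D\mathcal Z(\dot M)$.

The coefficient of $u_av_b^T$ in $\dot F$ is, in the three cases,

$$\frac1{x_a+y_b},\qquad\frac2{x_a-y_b},\qquad\frac1{\sqrt{x_a}+\sqrt{y_b}} .$$

These values follow from $\dot FM_0+M_0\dot F=\dot M-\dot M^*$ for the polar factor, and from the divided difference formula for the other two functions. Each has the form $1/(y'_b-x'_a)$, where $(x'_a)$ and $(y'_b)$ are again algebraically independent families. If $A$ were nilpotent, Lemma 7.2 would give the contradiction of Section 6.1. The proof of Lemma 7.1(2) then gives the last assertion. $\square$
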